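# Twice-Tracked Model Updates: A Cubic Speedup Law for the Objective That FedNMUT Minimizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedNMUT passes each client's model update through a leaky tracker with scaling factor $\mu$. We ask what this iteration minimizes, and how much linear speedup is possible for that objective. It minimizes the average local loss plus a graph Laplacian penalty of weight $\lambda=1/(\eta(1-\mu))$, the standard objective of personalized federated learning. For $L$-smooth non-convex losses, put $\kappa=\lambda/L$ and $\tau=\frac1n\operatorname{tr}(I+\kappa(I-W))^{-3}$, where $W$ is the mixing matrix. We show that tracking each update twice reduces the squared gradient norm at the rate $\mathcal O(\sqrt{\tau/T})$ on every network, including over noisy channels. We also prove a lower bound for all randomized algorithms, even those with unlimited noiseless communication. It matches up to constants on rings, two-dimensional tori and expanders, and up to a logarithm on every vertex-transitive network. On a fully connected network the optimal speedup is $\Theta(\min\{n,(1+\kappa)^3\})$, so a penalty of order $n^{1/3}L$ is necessary and sufficient for linear speedup.

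## I. Introduction

### A. Motivation

Chellapandi, Upadhyay, Hashemi and Żak [1] introduced FedNMUT, a version of Global Update Tracking [2] for noisy channels. It differs from gradient tracking in two ways. It tracks the whole model update, which is the gradient plus the gossip term, and it multiplies the tracking correction by a factor $\mu<1$. The analysis in [1] takes $\mu$ small, treats the correction as an error term, and obtains the rate $\mathcal O(1/\sqrt T)$.

These two features have an exact meaning. The model update is the gradient of a penalized objective, and a leaky tracker applies a resolvent of the graph Laplacian to it. With a zero penalty the clients learn separately. With an infinite penalty they share one model, and $n$ clients learn $n$ times faster than one. We determine the speedup between these extremes and show how to attain it with the tracker.

### B. Literature Overview

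Decentralized gradient descent, the case $\mu=0$, is known to minimize a penalized objective [3]. The same objective is used deliberately in personalized and multi-task learning. For strongly convex losses, optimal communication and local computation bounds are given in [4], [5]. Non-convex convergence guarantees appear in [6]. The general guarantee for stochastic proximal gradient methods [7] also applies, but it shows no speedup in $n$.

The closest work is that of Wang, Wang, Kolar and Srebro [8]. For convex losses, they filter stochastic gradients through the Laplacian resolvent and obtain bounds governed by the trace of its first power. Even, Massoulié and Scaman [9] use gradient filters of the form $\Lambda\Lambda^\top$ when each client minimizes its own unpenalized loss. Filtering gradients across clients is therefore an established idea.

For a single shared non-convex model, the optimal speedup is $n$ [10], [11]. Our lower bound uses the hidden chains of Carmon et al. [12], and the idea of Arjevani et al. [10] of placing all the noise at the current link of the chain. We know of no earlier result that determines the speedup for non-convex losses at a finite penalty.

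### C. Paper's Contributions

1. We identify the objective of FedNMUT for every $\mu\in[0,1)$ (Lemma 1).
2. We show that two passes of its tracker give speedup $1/\tau$, where $\tau$ is the normalized trace of the cube of the resolvent (Theorem 1). On a fully connected network, this improves the speedup $\min\{n,1+\kappa\}$ associated with the first power to $\min\{n,(1+\kappa)^3\}$.
3. We prove that no algorithm improves on the cube (Theorem 2). The main difficulty is that different clients may sit at different links of the hard chain. We handle this with a maximum principle on the graph.

## II. Problem Statement, Algorithm, and Assumptions

### A. Problem Statement

Client $i$ holds a loss $f_i$ and a model $x_i$. The matrix $X$ has rows $x_i$, and $\nabla\mathbf f(X)$ has rows $\nabla f_i(x_i)$. We use the inner product $\langle X,Y\rangle_n=\frac1n\sum_i\langle x_i,y_i\rangle$ and its norm $\|\cdot\|_n$. The letters $c,C$ denote positive absolute constants.

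The mixing matrix $W=[w_{ij}]$ is symmetric, nonnegative and doubly stochastic. The Laplacian $\mathcal L=I-W$ has eigenvalues $0=s_1\le\dots\le s_n\le2$. For $\lambda\ge0$, define
$$
\Phi(X)=\frac1n\sum_{i=1}^nf_i(x_i)+\frac\lambda2\langle X,\mathcal LX\rangle_n,
\qquad
\nabla\Phi(X)=\nabla\mathbf f(X)+\lambda\mathcal LX .
\tag{1}
$$
In each of $T$ rounds, every client may query one stochastic gradient and broadcast one vector. The goal is an output $\hat X$ with small $\mathbb E\|\nabla\Phi(\hat X)\|_n^2$. With $L$ the smoothness constant, write
$$
\kappa=\lambda/L,\quad A=I+\kappa\mathcal L,\quad R=A^{-1},\quad M=1+2\kappa,\quad \tau=\tfrac1n\operatorname{tr}R^3 .
$$

**Definition 1 (Balanced pair).** A pair $(\varphi,s)$ with $\varphi>0$ is *balanced* if some orthogonal projector $\Pi$ commutes with $W$, has all diagonal entries equal to $\varphi$, and satisfies $\mathcal L\Pi\preceq s\Pi$. Let $\tau_*$ be the maximum of $\varphi(1+\kappa s)^{-3}$ over balanced pairs.

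The choices $\Pi=\mathbf 1\mathbf 1^\top/n$ and $\Pi=I$ show that $\tau_*\ge\max\{1/n,M^{-3}\}$ on every network. Counting eigenvalues gives $\tau_*\le\tau$.

**FedNMUT [1].** Let $G^t$ contain the stochastic gradients and $\delta^t$ the channel noise. The model update is $\Delta^t=G^t+\mathcal LX^t/\eta$, and
$$
\tilde Y^t=\Delta^t+\mu\big(W\tilde Y^{t-1}-\Delta^{t-1}\big)+\tfrac\mu\eta\mathcal LX^t+\delta^t,
\qquad X^{t+1}=X^t-\eta\tilde Y^t .
$$
Eliminating $\tilde Y$ gives
$$
X^{t+1}=WX^t+\mu(2W-I)(X^t-X^{t-1})-\eta(G^t-\mu G^{t-1})-\eta\delta^t .
\tag{2}
$$

**Twice-tracked updates.** Our algorithm uses two subroutines.

$\mathrm{Send}(v)$ is a simple form of the feedback scheme of Schalkwijk and Kailath [13]. It takes $q$ rounds, with channel noises $\delta_1,\dots,\delta_q$. The client broadcasts $v$ in round 1 and $-2\delta_{l-1}$ in round $l\ge2$. The client and its neighbors add the noisy broadcasts with weights $2^{1-l}$, and all obtain $v+2^{1-q}\delta_q$.

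$\mathrm{Track}(\Delta)$ is the FedNMUT tracker with a frozen input and lazy weights, and without the term $\frac\mu\eta\mathcal LX$. Set $\mu=1-1/M$, $N=\lceil2M\rceil$ and $\tilde Y^0=0$. Iterate
$$
\tilde Y^l=\mathrm{Send}\Big(\Delta+\mu\big(\tfrac{I+W}2\tilde Y^{l-1}-\Delta\big)\Big),\qquad l=1,\dots,N,
$$
and return $\tilde Y^N$.

> **Algorithm 1 (Twice-tracked model updates).**
> **Input:** batch size $B$, number of epochs $J$, and $X=0$.
> 1. Draw a common integer uniformly from $\{0,\dots,J-1\}$. Repeat the following two steps that many times.
>    - Average $B$ stochastic gradients at $X$ to obtain $G$, and set $\Delta=G+\lambda\mathcal LX$.
>    - Set $X\leftarrow X-\frac1L\mathrm{Track}(\mathrm{Track}(\Delta))$.
> 2. Form $\Delta$ once more with batch size $\lfloor T/4\rfloor$, and output $\hat X=X-\frac1L\mathrm{Track}(\Delta)$.

As in FedNMUT, every step applied to a model has been broadcast. Each client therefore has exact copies of its neighbors' models and can compute its row of $\mathcal LX$.

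### B. Assumptions

**Assumption 1 (Smoothness and initial gap).** Each $\nabla f_i$ is $L$-Lipschitz, and $\Phi(0)-\inf\Phi\le\Gamma$.

**Assumption 2 (Bounded variance).** Given the past, the stochastic gradients are unbiased, independent across clients, and have variance at most $\sigma^2$.

**Assumption 3 (Noise model).** Each broadcast is corrupted by an independent zero-mean vector of variance at most $D^2$. As in [1], the sender and its neighbors see the same corrupted vector.

We do not assume bounded client dissimilarity. We also omit smoothness of the individual sample losses, which [1] lists but does not use. Our lower bound does not cover the smaller class in which that condition holds.

## III. Convergence Analysis

We first state the lemmas behind each theorem. Their proofs are in the Appendix.

### A. Upper Bound

**Lemma 1.** *Let $0\le\mu<1$ and $\lambda=1/(\eta(1-\mu))$. With exact gradients and no channel noise, the fixed points of (2) are the stationary points of $\Phi$. If also Assumption 1 holds, $W\succeq I/2$ and $\eta L\le(1-\mu)/2$, then $\nabla\Phi(X^t)\to0$.*

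**Lemma 2.** *Let $D_q^2=4^{1-q}D^2$. Then $\mathrm{Track}(\Delta)=(I-H)R\Delta+Z$, where $H$ is a polynomial in $W$ with $0\preceq H\preceq R/2$. The noise $Z$ is independent of $\Delta$, has mean zero, and satisfies $\mathbb E\|Z\|_n^2\le MD_q^2$.*

**Lemma 3.** *Under Assumptions 1–3, one epoch $X\mapsto X^+$ and the final step $X\mapsto\hat X$ satisfy, conditionally on $X$,*
$$
\mathbb E\,\Phi(X^+)\le\Phi(X)-\frac{\|R\nabla\Phi(X)\|_n^2}{8L}+\frac{\sigma^2\tau}{2LB}+\frac{M^2D_q^2}{L},
\tag{3}
$$
$$
\mathbb E\|\nabla\Phi(\hat X)\|_n^2\le C\Big(\|R\nabla\Phi(X)\|_n^2+\frac{\sigma^2}T+M^3D_q^2\Big).
\tag{4}
$$

**Theorem 1 (Upper bound on every network).** *Suppose Assumptions 1–3 hold. Let $q$ be the least positive integer with $M^3D_q^2\le L\Gamma/T$, and suppose $T\ge4Nq$. Choose*
$$
B=2Nq+\Big\lceil\sqrt{\sigma^2\tau T/(L\Gamma)}\Big\rceil,\qquad J=\lceil T/(4B)\rceil .
$$
*Then Algorithm 1 uses at most $T$ rounds, and*
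$$
\mathbb E\|\nabla\Phi(\hat X)\|_n^2\le C\left(\sqrt{\frac{L\Gamma\sigma^2\tau}{T}}+\frac{\sigma^2+q(1+\kappa)L\Gamma}{T}\right).
$$

*Proof.* An epoch takes $B+2Nq\le2B$ rounds, so at most $J-1$ epochs take at most $T/2$ rounds. The final step takes at most $T/4+Nq\le T/2$ rounds.

Sum (3) over $J$ epochs. The random iterate $X$ that enters the final step satisfies
$$
\mathbb E\|R\nabla\Phi(X)\|_n^2\le\frac{8L\Gamma}{J}+\frac{4\sigma^2\tau}{B}+8M^2D_q^2 .
$$
Use $1/J\le4B/T$, substitute $B$ and $q$, and apply (4). ∎

The first term is the cost of gradient noise, reduced by the speedup $1/\tau$. Channel noise enters only through $q=\mathcal O(\log T)$ in the lower-order term. With one pass of the tracker, the same calculation gives $\operatorname{tr}R$ in place of $\operatorname{tr}R^3$.

### B. Lower Bound

The construction rests on the following intuition. Consider a graph mode of stiffness $m=1+\kappa s$. A gradient error moves its equilibrium $m$ times less than it would without the penalty, which saves a factor $m^2$ in samples. The equilibrium also drifts $m$ times more slowly, so samples remain useful $m$ times longer. Our instance allows these two savings and no others.

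Fix a balanced pair $(\varphi,s)$ with projector $\Pi$, and a number $\kappa_0\ge0$. Let $\alpha\in(0,1/4)$ be a small absolute constant, chosen in Lemma 5. Put
$$
\Lambda=\kappa_0\mathcal L,\quad c_{ij}=\kappa_0w_{ij},\quad m=1+\kappa_0s,\quad \ell=m\alpha^{-4},\quad h=\ell\alpha^{-3/2}.
$$
Thus $(\Lambda u)_i=\sum_jc_{ij}(u_i-u_j)$.

Fix smooth functions $\beta,\chi:\mathbb R\to[0,1]$. The function $\beta$ equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. The function $\chi$ equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Define
$$
\bar\beta(u)=\int_0^u\beta,\qquad \pi_r(v)=\beta(\|v\|/r)\,v,\qquad \Psi(t,y)=\chi(t/\ell)\,\pi_\ell(y).
$$
The first derivatives of $\pi_r$ and $\Psi$ are bounded by $C$. Their second derivatives are bounded by $C/r$ and $C/\ell$, respectively.

The instance has $K$ links. Link $k$ has a hidden unit *direction* $\theta_k\in\mathbb R^d$ and hidden *keys* $p_k\in\mathbb R^{n\times d}$, with one row $p_{ik}$ for each client. Set $b_k=(I+\Lambda)p_k$. The keys are *admissible* if, for all $i$ and $k$,
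$$
\|p_{ik}\|\le2,\qquad\|b_{ik}\|\le2m,\qquad\sum_jc_{ij}\|p_{ik}-p_{jk}\|^2\le4m .
\tag{5}
$$

A model is $x=(z_k,y_k)_{k\le K}\in\mathbb R^{2Kd}$. Let $r_0=C'h(\sqrt n+m)$ for a large absolute constant $C'$. Define the progress variables and gates by
$$
t_k=\langle\theta_k,\pi_{r_0}(z_k)\rangle,\qquad G_{ik}=\beta(4\|y_k-p_{ik}\|),\qquad G_{i0}=1 .
$$
The losses are
$$
f_i^\circ(x)=\sum_{k=1}^K\Big[\frac{\|z_k\|^2}{2h}+\frac{\|y_k\|^2}2-\alpha t_k+\alpha^2(1-G_{i,k-1})\,\bar\beta(t_k/\alpha)-\langle b_{ik},\Psi(t_k,y_k)\rangle\Big].
\tag{6}
$$
Let $\Phi^\circ(X)=\frac1n\sum_if_i^\circ(x_i)+\frac12\langle X,\Lambda X\rangle_n$, and write $t_{ik}$ for the value of $t_k$ at $x_i$.

Moving a distance of order $\ell$ along $\theta_k$ switches on a force that pulls $y_k$ toward its key. Reaching the key opens a gate and reveals $\theta_{k+1}$.

At a query $x$, the oracle finds the largest $k$ with $|t_k|>\alpha$. It returns the gradient of (6) with $b_{ik}$ replaced by $b_{ik}+\xi$, where $\xi\sim\mathcal N(0,\sigma_0^2I_d/d)$ is fresh noise. If there is no such $k$, it returns the exact gradient.

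**Lemma 4.** *For admissible keys, each $f_i^\circ$ is $C_0$-smooth and $\Phi^\circ(0)-\inf\Phi^\circ\le C_1Km$. The oracle is unbiased with variance at most $C_2\sigma_0^2$. The constants $C_0,C_1,C_2\ge1$ are absolute.*

**Lemma 5.** *For a sufficiently small absolute $\alpha$ and admissible keys, every $X$ with $\max_i|t_{iK}|\le\alpha$ satisfies $\|\nabla\Phi^\circ(X)\|_n\ge\alpha^2$.*

Call an algorithm *centralized* if it chooses the $n$ queries of each round, and its output, as arbitrary measurable functions of a random seed and all earlier answers. This class includes every decentralized algorithm, whatever its channel.

**Lemma 6.** *Let $Q$ be a positive integer with $Qm^2\le\varphi\sigma_0^2$, and let $T\le(K-1)Q$. For all sufficiently large $d$ and every centralized algorithm, there are directions and admissible keys for which the output satisfies $\max_i|t_{iK}|\le\alpha$ with probability at least $1/2$.*

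**Theorem 2 (Lower bound for all algorithms).** *Fix $W$, $\lambda\ge0$ and $L,\Gamma,\sigma>0$. Suppose*
$$
T\ge\frac{\sigma^2}{L\Gamma}+\frac{L\Gamma}{\sigma^2\tau_*}.
$$
*In a sufficiently large dimension, every centralized algorithm has an instance satisfying Assumptions 1 and 2 on which*
$$
\mathbb E\|\nabla\Phi(\hat X)\|_n^2\ge c\sqrt{\frac{L\Gamma\sigma^2\tau_*}{T}} .
$$

*Proof.* Take a pair $(\varphi,s)$ attaining $\tau_*$. Put $\kappa_0=C_0\kappa$ and $m_*=1+\kappa s$, so that $m\le C_0m_*$. For $g>0$, set $r=C_0g/L$ and $f_i(x)=gr\,f_i^\circ(x/r)$, and scale the oracle accordingly.

Then $f_i$ is $L$-smooth and $\Phi(X)=gr\,\Phi^\circ(X/r)$. By Lemma 4, Assumptions 1 and 2 hold if
$$
K=\Big\lfloor\frac{L\Gamma}{C_0^2C_1g^2m_*}\Big\rfloor,\qquad\sigma_0^2=\frac{\sigma^2}{C_2g^2}.
$$
Take $Q=\lfloor\varphi\sigma_0^2/(C_0m_*)^2\rfloor$ and $g^2=c'\sqrt{L\Gamma\sigma^2\tau_*/T}$. Before rounding, $K$ and $Q$ are absolute multiples of
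$$
\frac1{c'}\sqrt{\frac{L\Gamma T}{\sigma^2\tau_*m_*^2}}
\qquad\text{and}\qquad
\frac1{c'}\sqrt{\frac{\sigma^2\tau_*m_*^2T}{L\Gamma}} .
$$
Since $\tau_*\le\tau_*m_*^2\le1$, the hypothesis on $T$ makes both square roots at least 1. Their product is $T$. For a small absolute $c'$, we therefore have $K\ge2$, $Q\ge1$ and $(K-1)Q\ge T$.

Lemmas 5 and 6 now give $\|\nabla\Phi(\hat X)\|_n\ge\alpha^2g$ with probability at least $1/2$. ∎

The hard instance also satisfies the bounded dissimilarity assumption of [1]. Indeed, $\|\nabla f_i(x)-\nabla f_j(x)\|^2\le Cg^2Km^2\le C(1+\kappa)L\Gamma$ for all $x$, uniformly in $T$.

Let $\mathcal E(T)$ be the minimax value of $\mathbb E\|\nabla\Phi(\hat X)\|_n^2$ under Assumptions 1–3, where the worst case ranges over all dimensions.

**Corollary 1.** *For $\sigma>0$ and all sufficiently large $T$,*
$$
c\sqrt{L\Gamma\sigma^2\tau_*/T}\le\mathcal E(T)\le C\sqrt{L\Gamma\sigma^2\tau/T}.
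$$
*If $W$ is invariant under a transitive group of permutations of the clients, then*
$$
\tau\le\tau_*\big(1+\log\min\{n,M^3\}\big).
$$

*Proof.* The first claim combines Theorems 1 and 2. Under transitivity, every spectral projector of $\mathcal L$ has constant diagonal. Hence $(1+\kappa s_j)^{-3}\le\min\{1,n\tau_*/j\}$, and
$$
\tau\le\int_0^1\min\{1,\tau_*/u\}\,du=\tau_*\big(1+\log(1/\tau_*)\big).
$$
Finally, $1/\tau_*\le\min\{n,M^3\}$. ∎

## IV. Examples

We evaluate the bounds analytically on the three topologies studied in [1]. Say that the optimal speedup is $\Theta(S)$ if $\mathcal E(T)\asymp\sqrt{L\Gamma\sigma^2/(ST)}$ for large $T$.

If $s_2$ is bounded below by a constant, then $\tau\le1/n+C(1+\kappa)^{-3}\le C\tau_*$. This case needs no symmetry.

For the ring ($\nu=1$) and the square torus ($\nu=2$) with uniform weights, $s_j\asymp((j-1)/n)^{2/\nu}$. Comparison with an integral gives $\tau\le1/n+C(1+\kappa)^{-\nu/2}$. The spectral projector onto the eigenvalues up to $s_j$, with $j=\lceil n(1+\kappa)^{-\nu/2}\rceil$, gives a matching lower bound on $\tau_*$.

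| Topology | Optimal speedup | Order of $\kappa$ needed for linear speedup |
|---|---|---|
| Fully connected, or any expander | $\Theta(\min\{n,(1+\kappa)^3\})$ | $n^{1/3}$ |
| Torus | $\Theta(\min\{n,1+\kappa\})$ | $n$ |
| Ring | $\Theta(\min\{n,\sqrt{1+\kappa}\})$ | $n^2$ |

Since $\tau_*\ge\max\{1/n,M^{-3}\}$ always holds, no network has a better speedup than the first row.

## V. Summary and Conclusions

FedNMUT minimizes a Laplacian-penalized objective, and its leaky tracker acts as a resolvent filter. Two passes of this filter attain the minimax stochastic rate for that objective on rings, two-dimensional tori and expanders. The speedup is governed by the third power of the resolvent.

A logarithmic gap remains on general vertex-transitive networks, and the gap can be larger on irregular ones. We do not claim that the $1/T$ term of Theorem 1 is optimal.

## Appendix: Technical Results

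### A. Proof of Lemma 1

Put $U=\eta(1-\mu)\Phi$ and $V^t=X^t-X^{t-1}$. Equation (2) becomes
$$
V^{t+1}=-\nabla U(X^t)+\mu(2W-I)V^t-\eta\mu\big(\nabla\mathbf f(X^t)-\nabla\mathbf f(X^{t-1})\big).
\tag{7}
$$
This identifies the fixed points.

Now let $e_t=\frac\mu2\langle V^t,(2W-I+\eta LI)V^t\rangle_n\ge0$. By (7) and Young's inequality,
$$
\langle\nabla U(X^t),V^{t+1}\rangle_n\le-\|V^{t+1}\|_n^2+e_t+e_{t+1}.
$$
Smoothness then gives
$$
U(X^{t+1})+e_{t+1}\le U(X^t)+e_t-\Big\langle V^{t+1},\Big[I-\tfrac12\mathcal L-\mu(I-2\mathcal L)-\tfrac{1+\mu}2\eta LI\Big]V^{t+1}\Big\rangle_n .
$$
The affine function $1-s/2-\mu(1-2s)$ equals $1-\mu$ at $s=0$ and $3/4$ at $s=1/2$. The bracketed matrix is therefore at least $\frac{1-\mu}4I$. Since $U$ is bounded below, $V^t\to0$, and (7) gives $\nabla U(X^t)\to0$. ∎

### B. Proof of Lemma 2

We have $\mu(I+W)/2=I-A/M$. Thus
$$
\tilde Y^l=\Delta/M+(I-A/M)\tilde Y^{l-1}+\text{noise}.
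$$
Summing the geometric series gives the stated form with $H=(I-A/M)^N$. Each eigenvalue $a$ of $A$ lies in $[1,M]$, and
$$
0\le(1-a/M)^N\le e^{-2a}\le1/(2a).
$$
The noise terms are independent, and each step contracts them by a factor of at most $\mu$. Hence $\mathbb E\|Z\|_n^2\le D_q^2/(1-\mu^2)\le MD_q^2$. ∎

### C. Proof of Lemma 3

Put $\tilde R=(I-H)R$, so that $R/2\preceq\tilde R\preceq R$. These matrices commute with $A$. Assumption 1 gives
$$
\Phi(X+V)\le\Phi(X)+\langle\nabla\Phi(X),V\rangle_n+\tfrac L2\langle V,AV\rangle_n .
$$
In an epoch, $V=-\frac1L\big(\tilde R^2(\nabla\Phi(X)+\Xi)+Z'\big)$, where $\Xi$ is the minibatch error. The channel noise $Z'$ is independent of $\Xi$, has mean zero, and satisfies $\mathbb E\|Z'\|_n^2\le2MD_q^2$.

The rows of $\Xi$ are independent and centered, and $\tilde R^4A\preceq R^3$. Therefore
$$
\mathbb E\langle\Xi,\tilde R^4A\,\Xi\rangle_n\le\sigma^2\tau/B .
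$$
Using also $\tilde R^4A\preceq\tilde R^2$ and $A\preceq MI$, we obtain
$$
\mathbb E\,\Phi(X^+)\le\Phi(X)-\frac{\|\tilde R\nabla\Phi(X)\|_n^2}{2L}+\frac{\sigma^2\tau}{2LB}+\frac{M^2D_q^2}L .
$$
This implies (3).

In the final step, $V=\hat X-X=-\frac1L\big(\tilde R(\nabla\Phi(X)+\Xi)+Z\big)$. Since $\lambda\mathcal L=L(A-I)$,
$$
\nabla\Phi(\hat X)=H\nabla\Phi(X)-(I-H)\Xi-AZ+\big[\nabla\mathbf f(\hat X)-\nabla\mathbf f(X)-LV\big].
$$
The bracket has norm at most $2L\|V\|_n$. Hence
$$
\|\nabla\Phi(\hat X)\|_n\le\tfrac52\|R\nabla\Phi(X)\|_n+3\|\Xi\|_n+(M+2)\|Z\|_n .
$$
Squaring and taking expectations gives (4). ∎

### D. Proof of Lemma 4

*Smoothness.* The last three terms of the $k$th summand of (6) depend only on $(t_k,y_k,y_{k-1})$. Their Hessian in these variables is bounded by $C$, because $\|b_{ik}\|/\ell\le2$. Their derivative in $t_k$ is bounded by $Cm$. The map $z_k\mapsto t_k$ has gradient at most $C$ and Hessian at most $C/r_0\le C/m$. Each summand thus has a bounded Hessian, and each block of variables occurs in at most two summands.

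*Initial gap.* We have $\Phi^\circ(0)=0$. Since $|t_k|\le\|z_k\|$, the first four terms of each summand total at least $-\alpha^2h/2-2\alpha^2$.

For the last term, fix $k$ and put $x_{ik}=(z_{ik},y_{ik})$ and $\psi_i=\Psi(t_{ik},y_{ik})$. The map $x_{ik}\mapsto\psi_i$ is $C$-Lipschitz and is the same for all clients. By (5) and Young's inequality,
$$
\begin{aligned}
\sum_i\langle b_{ik},\psi_i\rangle
&=\sum_i\langle p_{ik},\psi_i\rangle+\frac12\sum_{i,j}c_{ij}\langle p_{ik}-p_{jk},\psi_i-\psi_j\rangle\\
&\le4n\ell+Cnm+\frac14\sum_{i,j}c_{ij}\|x_{ik}-x_{jk}\|^2 .
\end{aligned}
$$
The last sum is exactly the contribution of block $k$ to the penalty in $n\Phi^\circ$. As $\ell$ and $h$ are absolute multiples of $m$, we obtain $\Phi^\circ\ge-C_1Km$.

*Oracle.* The error is $-\nabla_x\langle\xi,\Psi(t_k,y_k)\rangle$. It has mean zero and norm at most $C\|\xi\|$. ∎

### E. Proof of Lemma 5

In this proof, $C$ does not depend on $\alpha$. Suppose that $\|\nabla\Phi^\circ(X)\|_n<\alpha^2$, and let $\varepsilon_i$ be the norm of row $i$ of $\nabla\Phi^\circ(X)$. Then $\frac1n\sum_i\varepsilon_i\le\alpha^2$ and $\varepsilon_i\le\sqrt n$.

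Put $P=(I+h\Lambda)^{-1}$. It is a convex combination of powers of $W$, so it is symmetric, nonnegative and stochastic.

**Step 1: Approximate stationarity equations.** Fix $k$ and suppress it in the notation. The $z$-block of the gradient gives $\|((I/h+\Lambda)z)_i\|\le\sqrt n+Cm$. Applying $hP$ shows that $\|z_i\|<r_0$. The cutoff is therefore inactive, and $t_i=\langle\theta,z_i\rangle$.

Put $\chi_i=\chi(t_i/\ell)$ and
$$
F_i=\alpha\big[1-(1-G_{i,k-1})\beta(t_i/\alpha)\big]\in[0,\alpha].
$$
The $\theta$-component and the $y$-block of the gradient give
$$
(\Lambda t)_i=-t_i/h+F_i+e_i,\qquad|e_i|\le\varepsilon_i+C\alpha^4\|y_i\|,
\tag{8}
$$
$$
((I+\Lambda)y)_i=\chi_ib_i+e_i',\qquad\|e_i'\|\le\varepsilon_i+C\alpha^4\|y_i\|+C\alpha^2 .
\tag{9}
$$
Here we used $\|b_i\|/\ell\le2\alpha^4$ and the fact that the Jacobian of $\pi_\ell$ at $y$ differs from $I$ by at most $C\|y\|/\ell$. The term $C\alpha^2$ bounds the derivative of the gate in summand $k+1$.

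**Step 2: A concave change of variable.** Define $\omega$ by $\omega(0)=0$ and $\omega'(t)=\min\{1,(1-t/(4\ell))_+\}$. Then $\omega$ is concave, $\omega(t)\le\min\{t,2\ell\}$, and $\omega'\ge1/2$ on $(-\infty,2\ell]$. Moreover, $\omega(t)-t\omega'(t)$ is nonnegative everywhere and is at least $\ell/2$ for $t\ge2\ell$.

Let
$$
\mathcal B(t',t)=\omega(t)+\omega'(t)(t'-t)-\omega(t'),\qquad\gamma_i=\sum_jc_{ij}\mathcal B(t_j,t_i)\ge0 .
$$
Then
$$
(\Lambda\omega(t))_i=\omega'(t_i)(\Lambda t)_i+\gamma_i .
\tag{10}
$$

The quantity $\mathcal B(t',t)$ is the integral of $|t'-u|\,|\omega''(u)|$ over the segment between $t$ and $t'$. This has two consequences.

- The second derivative of $\chi(\cdot/\ell)$ is at most $C|\omega''|/\ell$ in absolute value. Its first-order Taylor remainder is therefore at most $C\mathcal B/\ell$.
- If the segment meets $[\ell,2\ell]$ in length $a$, then $|\chi(t'/\ell)-\chi(t/\ell)|\le Ca/\ell$ and $\mathcal B\ge a^2/(8\ell)$.

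Wherever $\chi'(t_i/\ell)\ne0$, equation (8) gives $|(\Lambda t)_i|\le1+|e_i|$. Consequently,
$$
|(\Lambda\chi)_i|\le\frac C\ell(1+|e_i|+\gamma_i),\qquad\sum_jc_{ij}(\chi_i-\chi_j)^2\le\frac{C\gamma_i}\ell .
\tag{11}
$$

**Step 3: Distance from the keys.** Put $v_i=y_i-\chi_ip_i$. By (9) and the product rule for $\Lambda$,
$$
((I+\Lambda)v)_i=e_i'-p_i(\Lambda\chi)_i+\sum_jc_{ij}(\chi_i-\chi_j)(p_i-p_j).
$$
By (5), (11) and Cauchy–Schwarz, the last sum has norm at most $C\sqrt{m\gamma_i/\ell}\le C\alpha^2(1+\gamma_i)$.

Write $|v|$ for the vector with entries $\|v_i\|$. The triangle inequality, together with $\|y_i\|\le\|v_i\|+2$ and $1/\ell\le\alpha^4$, gives for small $\alpha$
$$
\|v_i\|+(\Lambda|v|)_i\le\|((I+\Lambda)v)_i\|\le2\varepsilon_i+C\alpha^2(1+\gamma_i+\|v_i\|).
\tag{12}
$$

**Step 4: The maximum principle.** Define
$$
u_i=\omega(t_i)-\|v_i\|,\qquad S_i=\frac{\omega(t_i)-t_i\omega'(t_i)}h+\omega'(t_i)F_i+\frac{\|v_i\|}2\ge0 .
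$$
Combine (8), (10) and (12). For small $\alpha$, the term $\gamma_i$ in (10) absorbs $C\alpha^2\gamma_i$, and $\|v_i\|/2$ absorbs $(C\alpha^2+1/h)\|v_i\|$. This leaves
$$
u_i/h+(\Lambda u)_i\ge S_i-3\varepsilon_i-C\alpha^2 .
$$
Apply $P$ and restore the index $k$. For all $j$ and $k$,
$$
\sum_iP_{ji}S_{ik}\le\frac{\omega(t_{jk})}h+3(P\varepsilon)_j+C\alpha^2 .
\tag{13}
$$

**Step 5: Comparing the clients' progress.** Let $k(i)$ be the first index with $|t_{ik}|\le2\alpha$. It exists by hypothesis. Set $S_{i0}=0$. We need two facts.

*(a) If $|t_{ik}|>2\alpha$, then $S_{ik}\ge\alpha^{3/2}/2$.* If $t_{ik}\le2\ell$, then $F_{ik}=\alpha$ and $S_{ik}\ge\alpha/2$. Otherwise $S_{ik}\ge\ell/(2h)=\alpha^{3/2}/2$.

*(b) For $k=k(i)$, we have $S_{ik}+S_{i,k-1}\ge\alpha/2$.* If $G_{i,k-1}=1$, then $F_{ik}=\alpha$ and $S_{ik}\ge\alpha/2$. Otherwise $k\ge2$, $|t_{i,k-1}|>2\alpha$ and $\|y_{i,k-1}-p_{i,k-1}\|>1/4$. If $t_{i,k-1}\le2\ell$, then $S_{i,k-1}\ge\alpha/2$ as in (a). If $t_{i,k-1}>2\ell$, then $\chi_{i,k-1}=1$, so $\|v_{i,k-1}\|>1/4$ and $S_{i,k-1}\ge1/8$.

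Draw a pair $(j,i)$ with probability $P_{ji}/n$. We have $\omega(t_{j,k(j)})/h\le2\alpha/h\le\alpha^2$, and $\omega/h\le2\alpha^{3/2}$ everywhere. Hence (13) gives
$$
\mathbb E\,S_{i,k(j)}\le C\alpha^2,\qquad\mathbb E\,S_{i,k(j)-1}\le C\alpha^{3/2}.
$$
By (a) and Markov's inequality, $\Pr[k(i)>k(j)]\le C\sqrt\alpha$. Since $P$ is symmetric, the same bound holds for $\Pr[k(i)<k(j)]$. By (b), $\Pr[k(i)=k(j)]\le C\sqrt\alpha$. These three probabilities sum to 1, which is impossible for small $\alpha$. ∎

### F. Proof of Lemma 6

**A random instance.** Draw the directions independently and uniformly from the unit sphere. Independently, draw the columns of every $p_k$ from $\mathcal N(0,\Pi/(\varphi d))$. Since $\Pi_{ii}=\varphi$ for all $i$,
$$
\mathbb E\|p_{ik}\|^2=1,\qquad\mathbb E\|b_{ik}\|^2\le m^2,\qquad\mathbb E\sum_jc_{ij}\|p_{ik}-p_{jk}\|^2=\frac{2(\Lambda\Pi)_{ii}}\varphi\le2m .
$$
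By the law of large numbers, the keys are admissible with probability tending to 1 as $d\to\infty$. Draw the oracle noise in advance, with an independent vector $\xi_{ik}^t$ for every client, link and round.

**A reference run.** Divide time into stages of $Q$ rounds. During stage $k$, answer queries with the oracle of a truncated function, in which the summands $l>k$ of (6) keep only their two quadratic terms. The noise is placed at the largest $l\le k$ with $|t_l|>\alpha$.

Let $\mathcal F_k$ be generated by the following variables:

- the algorithm's seed and $\theta_1,\dots,\theta_k$;
- the keys and all noise vectors of the links $l<k$;
- the vectors $b_{ik}+\xi_{ik}^t$, for all $i$ and all rounds $t$ of stage $k$.

These $\sigma$-fields increase with $k$. If a query in stage $k$ has $|t_k|>\alpha$, its answer depends on $p_k$ only through $b_{ik}+\xi_{ik}^t$. If $|t_k|\le\alpha$, then $\Psi(t_k,y_k)$ vanishes near the query, and the answer does not depend on $p_k$. By induction, all queries and answers of the reference run through stage $k$ are $\mathcal F_k$-measurable.

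**The keys stay hidden.** Given $\mathcal F_k$, the columns of $p_k$ are independent Gaussian vectors. Their common precision matrix on the range of $\Pi$ is
$$
\varphi d\,I+\frac{Qd}{\sigma_0^2}(I+\Lambda)^2\preceq2\varphi d\,I .
$$
Later keys and directions are independent of $\mathcal F_k$. Thus, for every $l\ge k$, the row $p_{il}$ is conditionally Gaussian with covariance $vI_d/d$ for some $v\ge1/2$.

A ball has the largest isotropic Gaussian measure when it is centered at the mean. Therefore a query of client $i$ in stage $k$ satisfies
$$
\Pr\big[\|y_l-p_{il}\|\le\tfrac12\big]\le\Pr[\chi_d^2\le d/2]\le\frac8d\qquad(l\ge k),
$$
where $\chi_d^2$ is a chi-squared variable. Since $\|\pi_{r_0}\|\le2r_0$, Chebyshev's inequality also gives
$$
\Pr\big[|t_l|\ge\alpha\big]\le\frac{4r_0^2}{\alpha^2d}\qquad(l>k).
$$

**Comparison with the true run.** Suppose none of these events occurs at a query. Near that query, every summand $l>k$ has $G_{i,l-1}=0$, $\alpha^2\bar\beta(t_l/\alpha)=\alpha t_l$ and $\Psi=0$. It therefore equals its quadratic part. The noise is also placed at the same link, so the true and truncated oracles give the same answer.

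The parameters $n,T,K,r_0$ do not depend on $d$. By a union bound, the two runs coincide with probability tending to 1, uniformly over algorithms.

Finally, $T\le(K-1)Q$, so the output of the reference run is $\mathcal F_{K-1}$-measurable and independent of $\theta_K$. It satisfies $\max_i|t_{iK}|\le\alpha$ with probability at least $1-4nr_0^2/(\alpha^2d)$.

For large $d$, with probability at least $1/2$ the keys are admissible and the true output has this property. Averaging over the instance gives fixed directions and admissible keys with the same guarantee. ∎
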